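# Neural Collapse by Counting: Capacity and Generalization of Normalized Linear Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized losses make Neural Collapse (NC) the optimum of supervised learning when the embeddings are free variables. That model cannot say how much collapse actual features support, or whether collapse extends to new samples. We answer both questions for a normalized linear head on $p$ fixed features, with $K$ classes and $N$ samples.

First, NC generalizes. For every data distribution, with high probability, the population misalignment between embeddings and prototypes is at most twice its training value plus $\tilde O((p+K)/N)$. This holds uniformly over heads and prototypes, with no dependence on norms or on the embedding dimension. By contrast, a max-margin linear classifier can fit the data and remain near chance until $N$ is of order $pK/\log p$.

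Second, we prove a square-root law. For any features in general position, $p<N$ and uniformly random labels, the best mean cosine with a simplex equiangular tight frame is $\sqrt{p/N}+o(1)$ in expectation as $K\to\infty$. The proof uses an exact extension of Cover's theorem from random signs to randomly rotated convex cones.

Third, for features with a sign-symmetric density, we compute the exact probability that perfect collapse is possible. For a fixed number of balanced classes, the threshold is $p/N=1-\frac1{2(K-1)}$.

## 1 Introduction

Under Neural Collapse, the training embeddings of each class concentrate at one vertex of a simplex equiangular tight frame (ETF), and the classifier aligns with these vertices (Papyan et al., 2020). Koromilas et al. (2026) pursue this geometry deliberately. They put embeddings and prototypes on the hypersphere, introduce the losses NTCE and NONL, and report stronger collapse and higher accuracy than cross-entropy (CE). Their theory uses the unconstrained features model, in which every geometry is reachable and there are no test samples. *When the embeddings are functions of the data, what does collapse cost, and what does it guarantee?*

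The usual tools fit this question poorly, even for the last layer. A linear head from $p$ features to a $K$-class ETF has about $pK$ parameters, so parameter counting asks for $pK$ samples. Norm-based bounds run into the singularity of $z\mapsto z/\|z\|$ at the origin.

We show that the relevant count is $p$: **each feature pays for the collapse of about one sample**. Our contributions are the following.

**C1. Collapse generalizes from $\tilde O(p+K)$ samples** (Theorem 4.1), for every distribution and however the head and prototypes were trained. For a general encoder class, $p$ is replaced by the VC dimension of a single output.

**C2. This can save a factor of nearly $K$ over CE** (Corollary 4.2). On distributions that a head can collapse exactly, normalized softmax with ETF prototypes learns from $\tilde O(p+K)$ samples. On some of them, the max-margin classifier is near chance with order $pK/\log p$ samples.

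**C3. A square-root law** (Theorem 4.3). For random labels and $K\to\infty$, the squared cosines of any head sum to at most $p+o(N)$. For features in general position, every division of this budget among the samples is approximately attainable.

**C4. An exact formula for perfect collapse** (Theorem 4.5), for sign-symmetric continuous features, every $K$ and arbitrary class sizes.

## 2 Related Work

**Neural Collapse beyond free features.** Yaras et al. (2022) and Koromilas et al. (2026) study normalized losses with free features. Jacot et al. (2024) obtain approximate collapse in wide networks trained with square loss and weight decay. The closest work on feasibility is Hong and Ling (2024). They give conditions under which an unnormalized ReLU layer can collapse the data to an orthogonal frame, and study test error for a two-class Gaussian mixture. *For normalized linear heads, we obtain an exact probability and a law for approximate collapse that needs no data model.*

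**Collapse and generalization.** Galanti et al. (2022) transfer within-class variance to new samples through Rademacher complexity. Hui et al. (2022) observe that training collapse need not extend to test data. Linear multiclass classification has sample complexity $pK$ up to logarithms (Daniely et al., 2012). Milder dependence on $K$ is known under norm constraints (Lei et al., 2019) and for short output codes (Allwein et al., 2000; Daniely et al., 2012). *We show that collapse on the hypersphere removes the factor $K$ with neither restriction.*

**Capacity and integral geometry.** Wendel (1962) and Cover (1965) showed that the probability of linear separability under random signs is the same for all points in general position. We build on the conic kinematic formula (Schneider and Weil, 2008; Amelunxen et al., 2014), whose links with hyperplane arrangements are developed by Amelunxen and Lotz (2017). We also use radial isotropic position (Barthe, 1998; Forster, 2002) and the tensor construction of Sarkaria (1992). *We extend Cover's independence from the data to vector-valued outputs and apply it to NC.*

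## 3 Preliminaries

**Notation.** We write $\nu(z)=z/\|z\|$, with $\nu(0)=0$, and $t_+=\max(t,0)$. The symbols $C$ and $c_0$ denote positive absolute constants that may change between occurrences. Vectors in $\mathbb R^p$ are in *general position* if every $p$ of them are linearly independent. We make the usual measurability assumptions on function classes.

### 3.1 Prototype classifiers

An encoder $f:\mathcal X\to\mathbb R^d$ gives the embedding $u=\nu(f(x))$. For unit prototypes $W=(w_1,\dots,w_K)$, the angular margin is

$$\operatorname{mar}(x,y)=\langle u,w_y\rangle-\max_{c\ne y}\langle u,w_c\rangle .$$

Let $P$ be a distribution on $\mathcal X\times[K]$, and let $P_N$ be the empirical measure of $N$ independent samples. The test error is $\operatorname{err}=P(\operatorname{mar}\le0)$. The NormFace loss at temperature $\tau$ (Wang et al., 2017) is

$$L_{\rm NF}=\mathbb E_{P_N}\log\sum_{c=1}^K e^{\langle u,\,w_c-w_y\rangle/\tau}.$$

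A *linear head* is a map $f(x)=Ax$. Here $x\in\mathbb R^p$ may be the output of any backbone fixed independently of the sample.

For an encoder class $\mathcal F$, let $V\ge1$ bound the VC dimension of the sets $\{x:\langle g,f(x)\rangle>0\}$, with $f\in\mathcal F$ and $g\in\mathbb R^d$. For linear heads we may take $V=p$, whatever $d$ is. For a network ending in a linear layer, we may take the VC dimension of the same network with one output.

### 3.2 Neural Collapse

A simplex ETF consists of unit vectors $v_1,\dots,v_K$ with pairwise inner products $-1/(K-1)$. An encoder *collapses* a sample if $\nu(f(x_i))=v_{y_i}$ for all $i$. A linear head can absorb rotations, so the choice of ETF does not matter.

We measure approximate collapse by the population and training *misalignment*

$$\Delta=\mathbb E_P[1-\langle u,w_y\rangle],\qquad \hat\Delta=\mathbb E_{P_N}[1-\langle u,w_y\rangle].$$

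For nonzero embeddings, $2\hat\Delta$ is the feature–classifier alignment metric of Koromilas et al. (2026). If $\mu_c$ is the population mean of $u$ in class $c$, then

$$\mathbb E\|u-\mu_y\|^2+\mathbb E\|\mu_y-w_y\|^2\le2\Delta .$$

Thus $\Delta$ controls within-class collapse (NC1) and classifier alignment (NC3) on the population. It also carries any ETF structure of the prototypes over to the class means (NC2).

## 4 Capacity on the Hypersphere

### 4.1 Revisiting Alignment: Collapse Generalizes

A random hyperplane in the embedding space splits the prototypes into two groups and turns the encoder into a binary classifier. Misalignment is exactly a weighted average of the errors of these classifiers. Each of them uses only one output of the encoder, so $d$ drops out.

**Theorem 4.1 (Generalization of Neural Collapse).** *Let $P$ be arbitrary, let $\delta\in(0,1)$, and suppose that $\kappa=(V+K+\log(1/\delta))/N\le1$. Fix $\gamma\in(0,1]$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $f\in\mathcal F$ and all unit prototypes $W$:*

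$$\text{(a)}\quad \sqrt\Delta\le\sqrt{\hat\Delta}+C\sqrt\kappa\,\log^{3/4}(e/\kappa),$$

$$\text{(b)}\quad \operatorname{err}\le2P_N(\operatorname{mar}\le\gamma)+C\,\frac{(V+K)\gamma^{-2}\log^2N+\log(1/\delta)}N .$$

The proof is in Appendix A. Because the bounds are uniform, they cover every iterate of NormFace, NTCE and NONL. They also cover supervised contrastive learning with normalized class means as prototypes.

A sample with margin at most $\tau$ has NormFace loss at least $\log(1+e^{-1})$. Hence, for $\gamma=\tau\le1$, the first term in (b) is at most $7L_{\rm NF}$.

We next compare with a linear classifier trained by CE. On separable data, vanishing weight decay selects the *max-margin classifier*: the matrix of least Frobenius norm whose logit margins are all at least one (Rosset et al., 2003; see Soudry et al., 2018, for gradient descent). Call $P$ *collapsible* if some linear head satisfies $\nu(Ax)=v_y$ almost surely.

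**Corollary 4.2 (Separation from cross-entropy).**

*(a) Let $P$ be collapsible, $V=p$ and $\kappa\le1$. With probability at least $1-\delta$, every linear head minimizing $L_{\rm NF}$, with prototypes fixed at the ETF, has $\operatorname{err}\le C\kappa\log^{3/2}(e/\kappa)$.*

*(b) Let $p\ge2K$ and $2K\log K\le N\le c_0\,pK/\log p$. There is a collapsible $P$ for which, with probability at least $1-C/K$, the max-margin classifier has test accuracy at most $2/K$.*

The proof is in Appendix B.

### 4.2 Revisiting Random Labels: A Square-Root Law

We now ask how much collapse a head can produce when the labels carry no information. Write $c_i(A)=\langle\nu(Ax_i),v_{y_i}\rangle$.

**Theorem 4.3 (Square-root law).** *Let $x_1,\dots,x_N\in\mathbb R^p$ with $p<N$. Let the labels be independent and uniform on $[K]$, with $K\ge3$.*

*(a) For all such features,*

$$\mathbb E\sup_A\frac1N\sum_{i=1}^Nc_i(A)^2\le\frac pN+C\,\frac{\log\log K}{\sqrt{\log K}}.$$

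*(b) Suppose the features are in general position. For every $h\in(0,1)^N$ with $\sum_ih_i=p$, there is a head $A$, depending on the labels, such that*

$$\mathbb E\big(c_i(A)-\sqrt{h_i}\big)^2\le\frac6{K-1}\qquad\text{for every }i.$$

*(c) When $K$ is a power of two, there are $N$, $p$ and features for which the left side of (a) is at least $p/N+c_0/\log K$.*

Apply Cauchy–Schwarz to (a) and take $h_i=p/N$ in (b). Uniformly over $p<N$ and features in general position, this gives

$$\mathbb E\sup_A\frac1N\sum_ic_i(A)=\sqrt{p/N}+o(1)\qquad(K\to\infty).$$

Clusters, anisotropy and heavy tails therefore have no effect on the limit. Part (c) shows that the convergence can be logarithmically slow.

The proof, in Appendix D, rests on the following exact result. For a convex cone in $\mathbb R^k$, the conic intrinsic volumes of its closure form a probability distribution on $\{0,\dots,k\}$. We write $J(\cdot)$ for a random variable with this distribution.

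**Theorem 4.4 (Cover's theorem for cones).** *Let $x_1,\dots,x_N\in\mathbb R^p$ be in general position, with $p\le N$. Let $\mathcal C_1,\dots,\mathcal C_N\subsetneq\mathbb R^k$ be nonempty open convex cones, and let $R_1,\dots,R_N$ be independent uniform elements of $O(k)$. Then*

$$\Pr\big(\exists A\in\mathbb R^{k\times p}:\ Ax_i\in R_i\mathcal C_i\ \text{for all }i\big)=\mathbb E(-1)^{(\sum_i(k-J_i)-pk)_+},$$

*where the $J_i\sim J(\mathcal C_i)$ are independent. This also equals the probability that a uniformly random $pk$-dimensional subspace of $\mathbb R^{Nk}$ meets $\mathcal C_1\times\dots\times\mathcal C_N$.*

The case $k=1$ is Cover's theorem. The proof is in Appendix C.

### 4.3 An Exact Threshold for Perfect Collapse

Without normalization, the equations $Ax_i=v_{y_i}$ require $p\ge N$ for generic features. Normalization frees the length of each embedding, and we can compute exactly what this freedom is worth.

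**Theorem 4.5 (Probability of collapse).** *Fix labels with class sizes $n_1,\dots,n_K\ge1$, where $K\ge2$, and let $m=N-p\ge1$. Suppose $(x_1,\dots,x_N)$ has a density that is invariant under changing the sign of any one $x_i$. Then*

$$\Pr(\text{some linear head collapses the sample})=\mathbb E(-1)^{\left(\sum_c(m-S_c)_+-m\right)_+},$$

*where the $S_c\sim\operatorname{Bin}(n_c,1/2)$ are independent.*

*Now fix $K$ and let $N\to\infty$ with $n_c/N\to\pi_c>0$ and $m/N\to\alpha$. Let $\alpha_*$ be the unique positive solution of $\sum_c(\alpha_*-\pi_c/2)_+=\alpha_*$. The probability tends to $1$ if $\alpha<\alpha_*$ and to $0$ if $\alpha>\alpha_*$. For balanced classes, the threshold is*

$$\frac pN=1-\frac1{2(K-1)} .$$

The proof is in Appendix E. For $K=2$ we recover Cover's threshold $1/2$. For $K=10$ the threshold is already $17/18$.

## 5 Discussion

### 5.1 Reading NC Metrics

Theorem 4.3 supplies a baseline for reported alignment. With many classes, a head can reach mean cosine close to $\sqrt{p/N}$ on random labels, although its population cosine is zero. So the $\sqrt{p/N}$ gap allowed by Theorem 4.1(a) does occur. Once $N\gg p+K$, strong training alignment must extend to the population.

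Theorem 4.5 shows that rare classes limit perfect collapse. If $\pi_1,\pi_2$ are the two smallest class proportions, then $\alpha_*\le(\pi_1+\pi_2)/2$. On long-tailed data, normalization saves very few features.

### 5.2 Limitations

**(i)** For a backbone trained on the same sample, $V$ includes the backbone. Theorem 4.1 is then uninformative for heavily overparameterized networks. **(ii)** We do not analyze training dynamics. Corollary 4.2 compares exact solutions, on a worst-case distribution whose signal has small scale. **(iii)** The optimal error term in Theorem 4.3 remains open between the orders $1/\log K$ and $\log\log K/\sqrt{\log K}$. **(iv)** The symmetry assumed in Theorem 4.5 excludes nonzero class means in the features.

## 6 Conclusion

For a normalized linear head with many classes, collapse costs about one feature per sample, while correct classification can cost nearly $K$ times less. This higher cost makes collapse informative: it extends to the population after $\tilde O(p+K)$ samples, under any distribution and any training objective.

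## Appendix A. Generalization of Neural Collapse

We use Vapnik's relative deviation inequality (Anthony and Shawe-Taylor, 1993). Suppose a family of sets has at most $S$ traces on any $2N$ points. With probability at least $1-\delta$, every member $B$ satisfies

$$P(B)\le P_N(B)+\sqrt{\varepsilon P(B)},\qquad\varepsilon=\frac{4\log(4S/\delta)}N.\tag{1}$$

In particular, $P(B)\le2P_N(B)+\varepsilon$.

Let $\sigma(t)=1$ for $t>0$ and $\sigma(t)=-1$ otherwise. Let $\mathcal H$ consist of the functions $x\mapsto\sigma(\langle g,f(x)\rangle)$. By Sauer's lemma, $\mathcal H$ has at most $(2eN/V)^V$ traces on $2N$ points.

**Step 1: misalignment as a mixture of binary errors.** For $g\sim\mathcal N(0,I_d)$, any $z$ and any unit $w$,

$$\langle\nu(z),w\rangle=\sqrt{\pi/2}\;\mathbb E\big[\sigma(\langle g,z\rangle)\langle g,w\rangle\big].\tag{2}$$

Both sides vanish if $z=0$. Otherwise, split $w$ into components parallel and orthogonal to $z$. The orthogonal component contributes zero by independence, and $\mathbb E|\langle g,\nu(z)\rangle|=\sqrt{2/\pi}$. This identity is familiar from Gaussian rounding (Alon and Naor, 2006).

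Subtracting (2) from $1=\sqrt{\pi/2}\,\mathbb E|\langle g,w\rangle|$ gives

$$1-\langle\nu(z),w\rangle=\sqrt{2\pi}\;\mathbb E\int_0^\infty\mathbf 1\{\sigma(\langle g,z\rangle)\langle g,w\rangle<-s\}\,ds .$$

Put $B_{g,s}=\{(x,y):\sigma(\langle g,f(x)\rangle)\langle g,w_y\rangle<-s\}$. Then

$$\Delta=\sqrt{2\pi}\;\mathbb E_g\int_0^\infty P(B_{g,s})\,ds,$$

and the same formula with $P_N$ gives $\hat\Delta$.

**Step 2: proof of (a).** Every $B_{g,s}$ has the form $\{(x,y):h(x)b_y=-1\}$, with $h\in\mathcal H$ and $b\in\{-1,0,1\}^K$. This family has $S\le3^K(2eN/V)^V$. So (1) holds for all $f,W,g,s$ at once, with $\varepsilon\le C\kappa\log(e/\kappa)$.

Let $s_0=\sqrt{2\log(e/\kappa)}$. The range $s>s_0$ contributes at most

$$\sqrt{2\pi}\,\mathbb E(|g_1|-s_0)_+\le2e^{-s_0^2/2}\le\kappa$$

to $\Delta$. On $s\le s_0$, integrate (1) and apply Cauchy–Schwarz. With $\lambda^2=\sqrt{2\pi}\,s_0\varepsilon$, we obtain

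$$\Delta\le\hat\Delta+\lambda\sqrt\Delta+\kappa .$$

Hence $\sqrt\Delta\le\sqrt{\hat\Delta}+\sqrt\kappa+\lambda$, which proves (a).

**Step 3: proof of (b).** We apply the sampling argument of Schapire et al. (1998) to (2). We have $K\le N$. We may also assume $\gamma^{-2}\le N$, since otherwise the bound is trivial. Set

$$T=\lceil C\gamma^{-2}\log N\rceil,\qquad \rho=2\sqrt{TKN},\qquad\mathcal G=\tfrac\gamma8\mathbb Z\cap[-\rho,\rho].$$

Given $f$ and $W$, draw independent standard Gaussians $g_1,\dots,g_T$. Let $b_{jc}$ be the point of $\mathcal G$ nearest to $\sqrt{\pi/2}\,\langle g_j,w_c\rangle$, and define

$$s_c(x)=\frac1T\sum_j\sigma(\langle g_j,f(x)\rangle)\,b_{jc}.$$

By Chebyshev's inequality and a union bound, all rounding errors are at most $\gamma/8$, except with probability $1/(2N)$. Before rounding, the summands are independent and sub-Gaussian with an absolute constant, and their mean is $\langle u,w_c\rangle$. Thus, for each fixed $x$,

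$$\Pr_g\Big(\max_c|s_c(x)-\langle u,w_c\rangle|>\gamma/4\Big)\le\frac1{2N}+2Ke^{-c_0T\gamma^2}\le\frac1N .$$

Let $B=\{(x,y):s_y(x)-\max_{c\ne y}s_c(x)\le\gamma/2\}$. It follows that

$$\operatorname{err}\le\mathbb E_gP(B)+\frac1N,\qquad\mathbb E_gP_N(B)\le P_N(\operatorname{mar}\le\gamma)+\frac1N .$$

Each such $B$ is specified by $T$ members of $\mathcal H$ and $TK$ members of $\mathcal G$. The family therefore has $\log S\le CT(V+K)\log N$. Averaging $P(B)\le2P_N(B)+\varepsilon$ over the $g_j$ proves (b). ∎

## Appendix B. Separation from Cross-Entropy

**Proof of (a).** By Jensen's inequality, the loss of one sample is at least

$$\log\Big(1+(K-1)\exp\Big(-\frac{K\langle u,v_y\rangle}{(K-1)\tau}\Big)\Big),$$

with equality at $u=v_y$. So $u=v_y$ is the unique minimizer. Since $P$ is collapsible, every minimizing head has $\hat\Delta=0$.

A test error implies $2\langle u,v_y\rangle\le\|v_y+v_c\|\le\sqrt2$ for some $c\ne y$. Hence $\operatorname{err}\le4\Delta$, and Theorem 4.1(a) applies.

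**Proof of (b).** Take $v_c\in\mathbb R^{K-1}$, a uniform label $y$, and $x=(\eta v_y,g)$. Here $g\sim\mathcal N(0,I_{p-K+1})$ is independent of $y$. This distribution is collapsible for every $\eta>0$.

Chernoff and Gaussian tail bounds show that the following hold with probability at least $1-C/K$:

- every class has between $1$ and $4N/K$ samples;
- $\|g_i\|\ge\sqrt p/2$ for all $i$;
- $\big|\sum_{j\ne i:\,y_j=c}\langle g_i,g_j\rangle\big|\le\|g_i\|\sqrt{32N\log(p)/K}$ for all $i$ and $c$.

For small $c_0$, the class weights $\sum_{j:y_j=c}g_j$ then separate the sample using the noise alone. The max-margin classifier therefore has norm at most some finite random $\rho$ that does not depend on $\eta$. Its signal block changes any logit difference by at most $2\eta\rho$.

Suppose $\eta\rho\le1/4$, and put $G=\max_i\|g_i\|$. The noise block has training margins at least $1/2$. Since every class occurs, any two of its rows are at distance at least $1/(2G)$.

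For a fresh $g$, all pairwise differences of noise logits exceed $2\eta\rho$ in absolute value, except with probability at most $4K^2\eta\rho G$. Outside this event, the prediction agrees with that of the noise block, which is independent of the test label. The accuracy is thus at most $1/K+4K^2\eta\rho G$.

Finally, choose a deterministic $\eta$ so small that $\eta\rho\le1/4$ and $4K^2\eta\rho G\le1/K$, except with additional probability $1/K$. ∎

## Appendix C. Cover's Theorem for Cones

We use three facts from conic integral geometry (Schneider and Weil, 2008, §6.5; Amelunxen et al., 2014). Cones are invariant under positive scaling and need not contain the origin.

**(F1) Gauss–Bonnet.** If $T$ is a subspace, then $J(T)=\dim T$. For any other nonempty convex cone, $\mathbb E(-1)^{J(T)}=0$.

**(F2) Kinematic formula.** Let $T,U\subset\mathbb R^k$ be nonempty, relatively open convex cones, not both subspaces. For uniform $R\in O(k)$ and independent $J(T),J(U)$,

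$$\Pr(T\cap RU\ne\emptyset)=2\Pr\big(J(T)+J(U)-k\text{ is odd and positive}\big).$$

This is the usual formula for the closures, combined with the fact that randomly rotated cones touch with probability zero. Touching means that they share a ray and can be weakly separated.

**(F3) Approximate kinematic formula.** Let $\Omega\subset\mathbb R^D$ be a closed convex cone, $g\sim\mathcal N(0,I_D)$ and $\eta\in(0,1)$. If

$$\ell\le\mathbb E\operatorname{dist}^2(g,\Omega)-C\sqrt{D\log(4/\eta)},$$

then a uniform $\ell$-dimensional subspace meets $\Omega\setminus\{0\}$ with probability at most $\eta$.

**Lemma C.1.** *Let $L$ be any subspace of $(\mathbb R^k)^N$, and take $\mathcal C_i,R_i,J_i$ as in Theorem 4.4. Given the $J_i$, let $M_i\subset\mathbb R^k$ be independent uniform subspaces of dimensions $J_i$. Then*

$$\Pr\Big(L\cap\prod_iR_i\mathcal C_i\ne\emptyset\Big)=\mathbb E(-1)^{\dim L+\sum_i(k-J_i)+\dim(L\cap\prod_iM_i)} .$$

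For $k=1$, this is the classical count of regions in a hyperplane arrangement (Zaslavsky, 1975).

*Proof.* Put $\chi(T)=(-1)^{\dim T}$ for a nonempty relatively open convex set $T$, and $\chi(\emptyset)=0$.

**Step 1: one factor.** We claim that every relatively open convex cone $T\subset\mathbb R^k$ satisfies

$$\mathbb E\,\chi(T\cap R_i\mathcal C_i)=\mathbb E\big[(-1)^{k-J_i}\chi(T\cap M_i)\big].\tag{3}$$

This is trivial for empty $T$. Otherwise let $t=\dim T$. Since $\mathcal C_i$ is open, the left side is $(-1)^t\Pr(T\cap R_i\mathcal C_i\ne\emptyset)$.

Suppose $T$ is not a subspace, so that $0\notin T$. Almost surely, $T\cap M_i$ is empty or has dimension $t+J_i-k$. The right side is therefore $(-1)^t\Pr(T\cap M_i\ne\emptyset)$. The two probabilities agree by (F2), applied to $\mathcal C_i$ and, conditionally on $J_i$, to $M_i$.

Suppose $T$ is a subspace, and put $a=t+J_i-k$. Then $\dim(T\cap M_i)=a_+$ almost surely, so the right side is $(-1)^t\,\mathbb E(-1)^{a_+-a}$. Now

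$$(-1)^{a_+-a}=(-1)^a+2\cdot\mathbf 1\{a\text{ is odd and positive}\}.$$

Taking expectations and using (F1) and (F2) proves (3).

**Step 2: all factors.** Let $\Omega\subset(\mathbb R^k)^N$ be a nonempty relatively open convex cone, and let $\pi$ be the $i$-th projection. The cone $T=\pi(\Omega)$ is relatively open, and every fiber of $\Omega$ over $T$ has dimension $\dim\Omega-\dim T$. Thus, for any relatively open convex $U$,

$$\chi(\Omega\cap\pi^{-1}U)=(-1)^{\dim\Omega-\dim T}\chi(T\cap U).$$

Condition on all factors other than the $i$-th, and let $\Omega$ be the part of $L$ satisfying their constraints. By (3), we may replace $R_i\mathcal C_i$ with $M_i$ if we insert the sign $(-1)^{k-J_i}$. Doing so for $i=1,\dots,N$ gives

$$\mathbb E\,\chi\Big(L\cap\prod_iR_i\mathcal C_i\Big)=\mathbb E\Big[(-1)^{\sum_i(k-J_i)}\chi\Big(L\cap\prod_iM_i\Big)\Big].$$

The set on the left is open in $L$, and the set on the right is a subspace. The lemma follows. ∎

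**Proof of Theorem 4.4.** Let $L=\{(Ax_i)_i:A\in\mathbb R^{k\times p}\}$, which has dimension $pk$. Condition on the $J_i$ and put $q=\sum_i(k-J_i)$. The constraints $Ax_i\in M_i$ are $q$ linear equations in $A$. We claim that their rank is almost surely $\min(q,pk)$.

Generate each $M_i^\perp$ from Gaussian spanning vectors. The minors of the system are polynomials in these vectors, so it suffices to exhibit one choice attaining this rank.

Assign the coordinate vectors of $\mathbb R^k$ in cyclic order, giving the next $k-J_i$ of them to sample $i$. No sample receives a coordinate twice. Each row of $A$ must then be orthogonal to $\lfloor q/k\rfloor$ or $\lceil q/k\rceil$ distinct features. General position gives total rank $\min(q,pk)$.

Hence $\dim(L\cap\prod_iM_i)=(pk-q)_+$ almost surely, and Lemma C.1 gives the formula. A uniform $pk$-dimensional subspace almost surely has the same intersection dimensions, so it gives the same probability. For that subspace, the $R_i$ can be dropped by rotation invariance. ∎

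## Appendix D. The Square-Root Law

### Upper bound

For fixed labels and $A$, each $c_i(A)^2$ is lower semicontinuous in the features. The same is then true of the left side of (a), so we may assume general position.

For targets $t=(t_1,\dots,t_N)\in(\mathbb R^k)^N$, define

$$F(t)=\sup_{B\in\mathbb R^{k\times p}}\Big(\sum_i\langle\nu(Bx_i),t_i\rangle^2\Big)^{1/2}.$$

This is a seminorm, and $F(t)^2\le\sum_i\|t_i\|^2$.

**Step 1: uniform targets.** Let $k\ge3$, and let $\omega_1,\dots,\omega_N$ be independent uniform unit vectors in $\mathbb R^k$. We show that

$$\mathbb EF(\omega)^2\le p+CN\sqrt{\frac{\log k}k}.\tag{4}$$

By lower semicontinuity, we may restrict the supremum to the dense set of $B$ for which all $b_i=\langle\nu(Bx_i),\omega_i\rangle$ are nonzero. Put $s_i=\operatorname{sign}b_i$ and $j_i=\lceil kb_i^2\rceil-1\in\{0,\dots,k-1\}$. Then

$$Bx_i\in\mathcal C_i:=\big\{z:s_i\langle z,\omega_i\rangle>\sqrt{j_i/k}\,\|z\|\big\},\qquad k\sum_ib_i^2\le\sum_ij_i+N.$$

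There are $(2k)^N$ patterns $(s,j)$. For each fixed pattern, the cones $\mathcal C_i$ are independently and uniformly oriented, so Theorem 4.4 applies.

Write $a=\sqrt{j_i/k}$, and use coordinates $z=(z_1,z_\perp)$ along the axis of $\mathcal C_i$. The function $a\|z_\perp\|-\sqrt{1-a^2}\,z_1$ is 1-Lipschitz and nonpositive on $\mathcal C_i$. Therefore

$$\mathbb E\operatorname{dist}^2(g,\mathcal C_i)\ge a^2(\mathbb E\|g_\perp\|)^2\ge a^2(k-2)\ge j_i-2 .$$

Squared distances add over a product. Apply (F3) with $D=Nk$, $\ell=pk$ and $\eta=(2k)^{-N}/k$, and take a union bound over patterns. With probability at least $1-1/k$, every realized pattern satisfies

$$\sum_ij_i\le pk+CN\sqrt{k\log k}.$$

Since $F(\omega)^2\le N$ always, (4) follows.

**Step 2: reduction to $k$ dimensions.** Let $k$ be the largest integer with $k^2(3\sqrt k)^k\le K$. We may assume $k\ge3$, because (a) is trivial for bounded $K$. Then $k\asymp\log K/\log\log K$.

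Let $\Gamma\in\mathbb R^{k\times d}$ have independent standard Gaussian entries. Let $a_k$ be the mean norm of a standard Gaussian vector in $\mathbb R^k$, so that $a_k^2\ge k-1$. The argument for (2) gives

$$\mathbb E_\Gamma\langle\nu(\Gamma z),\Gamma v\rangle=a_k\langle\nu(z),v\rangle .$$

Set $t_i=\Gamma v_{y_i}/\sqrt k$. Jensen's inequality, with $B=\Gamma A$, yields

$$\mathbb E\sup_A\sum_ic_i(A)^2\le\frac k{k-1}\,\mathbb EF(t)^2.\tag{5}$$

**Step 3: coupling with uniform targets.** The family $(\Gamma v_c)_c$ has the law of $\big(\sqrt{K/(K-1)}\,(g_c-\bar g)\big)_c$, where the $g_c$ are independent standard Gaussians and $\bar g$ is their mean. In this representation,

$$\mathbb E\|\Gamma v_c-g_c\|^2\le2k/K,\qquad\mathbb E(\|g_c\|-\sqrt k)^2\le2 .$$

Hence $\mathbb E\|t_i-\nu(g_{y_i})\|^2\le C/k$.

Partition the sphere into at most $(3\sqrt k)^k\le K/k^2$ cells of diameter at most $2/\sqrt k$. Compare the cell frequencies of $\nu(g_1),\dots,\nu(g_K)$ with the uniform cell masses. By Cauchy–Schwarz, their expected total variation distance is at most $1/(2k)$.

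Given the $g_c$, couple each $\nu(g_{y_i})$ with a uniform $\omega_i$ so that they lie in the same cell with maximal probability. Do this independently over $i$. The $\omega_i$ are then independent and uniform, and $\mathbb E\|\nu(g_{y_i})-\omega_i\|^2\le6/k$.

Thus $\mathbb EF(t-\omega)^2\le CN/k$. The triangle inequality and $F(\omega)^2\le N$ give

$$\mathbb EF(t)^2\le\mathbb EF(\omega)^2+CN/\sqrt k .$$

Together with (4), (5) and the choice of $k$, this proves (a). ∎

### Attaining every profile

**Step 1: rescaling the samples.** We recall the argument for radial isotropic position. Let $X$ have rows $x_i^\top$. By Cauchy–Binet,

$$\Phi(t):=\log\det\sum_ie^{t_i}x_ix_i^\top=\log\sum_{|S|=p}\det(X_S)^2e^{\langle\mathbf 1_S,t\rangle},$$

and all coefficients are positive. The vector $h$ lies in the relative interior of the convex hull of the $\mathbf 1_S$. So $\Phi(t)-\langle h,t\rangle$ is constant along $\mathbf 1$ and coercive on $\mathbf 1^\perp$, and it has a minimizer $t$.

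Let $D=\operatorname{diag}(e^{t_i/2})$, and let $H$ be the orthogonal projection onto the column space of $DX$. Stationarity says that $H_{ii}=h_i$. Since $H^2=H$, we also have $\sum_jH_{ij}^2=h_i$.

**Step 2: least squares.** Put $z_i=\sum_jH_{ij}v_{y_j}$. The matrix with rows $z_i^\top$ has its columns in the range of $DX$. Hence $z_i=D_{ii}Ax_i$ for some head $A$, and $\nu(Ax_i)=\nu(z_i)$.

The variables $\langle v_{y_j},v_{y_l}\rangle$, for $j<l$, are uncorrelated, with mean zero and variance $1/(K-1)$. For $\tilde z_i=z_i/\sqrt{h_i}$, this gives

$$\mathbb E\big(\langle\tilde z_i,v_{y_i}\rangle-\sqrt{h_i}\big)^2\le\frac1{K-1},\qquad\mathbb E\big(\|\tilde z_i\|^2-1\big)^2\le\frac2{K-1}.$$

Finally, $\|\nu(\tilde z_i)-\tilde z_i\|\le\big|\|\tilde z_i\|^2-1\big|$. Minkowski's inequality and $(1+\sqrt2)^2<6$ prove (b). ∎

### Necessity of a logarithmic error

The Beneš network is a connected graph with $K$ inputs, $K$ outputs and $O(K\log K)$ edges. Every matching of inputs to outputs can be routed along vertex-disjoint paths (Beneš, 1964).

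Add a root joined to every input and output. Let $p$ be the number of non-root vertices, and index the standard basis $(e_a)$ of $\mathbb R^p$ by them. Each edge is one sample. A network edge $ab$ has feature $e_a-e_b$, and the root edge at $a$ has feature $e_a$. Thus $N=O(K\log K)$.

Call a label *shared* if it occurs on both an input root edge and an output root edge. The expected number of shared labels is at least $(1-1/e)^2K$. For each shared label, choose one such input and output, and route these pairs along disjoint paths. The paths and the chosen input root edges contain no cycle, so they extend to a spanning tree.

The features of this tree form a basis of $\mathbb R^p$. Prescribe $Ax_i=v_{y_i}$ on the chosen input root edges, and $Ax_i=\eta v_{y_i}$ on all other tree edges. All $p$ tree edges have cosine one. As $\eta\downarrow0$, the cosine of each chosen output root edge also tends to one, and these edges lie outside the tree. Hence

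$$\mathbb E\sup_A\sum_ic_i(A)^2\ge p+(1-1/e)^2K,$$

which proves (c). ∎

## Appendix E. The Probability of Perfect Collapse

**Step 1: reduction to an orthant problem.** Let $X$ have rows $x_i^\top$, and let $Q\in\mathbb R^{m\times N}$ have the column space of $X$ as its kernel. Write $Q_c$ for the columns of $Q$ in class $c$, and $r_c$ for the corresponding part of $r\in\mathbb R^N$.

A head with $Ax_i=r_iv_{y_i}$ for all $i$ exists exactly when $\sum_c(Q_cr_c)v_c^\top=0$. Up to scale, the only linear relation among the $v_c$ is $\sum_cv_c=0$. As in Sarkaria (1992), the condition is therefore

$$r\in L:=\{r:Q_1r_1=\dots=Q_Kr_K\}.$$

For signs $\epsilon_i$, the sample $(\epsilon_ix_i)_i$ can be collapsed exactly when $L$ meets the open orthant with those signs. By sign invariance, we may choose the orthant uniformly at random.

Apply Lemma C.1 with $k=1$, where each $J_i$ is uniform on $\{0,1\}$. The probability of collapse is

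$$\mathbb E(-1)^{\operatorname{rk}[N]-\operatorname{rk}S},\qquad\operatorname{rk}S:=|S|-\dim(L\cap\mathbb R^S).\tag{6}$$

Here $S$ is a uniform subset of $[N]$, and $\mathbb R^S$ is its coordinate subspace.

**Step 2: generic ranks.** Since $X$ has a density, every almost sure property of a uniform subspace holds for $\ker Q$. We may thus compute ranks for Gaussian $Q$.

Let $S_c$ be the number of elements of $S$ in class $c$. The corresponding blocks of $Q$ have kernels of dimensions $(S_c-m)_+$. Their ranges are independent uniform subspaces of codimensions $(m-S_c)_+$. Consequently,

$$\dim(L\cap\mathbb R^S)=\sum_c(S_c-m)_++\Big(m-\sum_c(m-S_c)_+\Big)_+ .$$

Equivalently,

$$\operatorname{rk}S=(K-1)m-Z(S),\qquad Z(S):=\Big(\sum_c(m-S_c)_+-m\Big)_+ .$$

If $Z([N])=0$, then (6) is the claimed formula.

If $Z([N])>0$, the outer positive part can be dropped for every $S$, and some class has $1\le n_c<m$. The parity of that $S_c$ is uniform and independent of the others. Both (6) and the claimed formula then equal zero.

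**Step 3: the threshold.** The function $\psi(\alpha)=\sum_c(\alpha-\pi_c/2)_+-\alpha$ is convex and vanishes at zero. It has slope $-1$ there and tends to infinity. So it has a unique positive root $\alpha_*$. Moreover, $S_c/N\to\pi_c/2$ in probability.

If $0<\alpha<\alpha_*$, then $Z(S)=0$ with probability tending to one. The same holds for $\alpha=0$, since then all $S_c\ge m$ with probability tending to one. In both cases the formula tends to one.

If $\alpha>\alpha_*$, choose a class $c$ with $\pi_c/2<\alpha$. With probability tending to one,

$$Z(S)=-S_c+\sum_{c'\ne c}(m-S_{c'})_+ .$$

The right side has uniform parity, so the formula tends to zero.

For balanced classes, $K\alpha_*-\tfrac12=\alpha_*$. Hence $\alpha_*=\frac1{2(K-1)}$. ∎
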